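\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\arabic*)}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Real}{\mathbb R}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\FN}{\mathfrak N}
\newcommand{\one}{\mathbf 1}
\newcommand{\logic}[1]{\textsf{\upshape #1}}
\newcommand{\MFOC}{\logic{MFO+C}}
\newcommand{\GFOC}{\logic{GFO+C}}
\newcommand{\ord}{\logic{ord}}
\newcommand{\inv}{\logic{inv}}
\newcommand{\nm}{\logic{name}}
\newcommand{\good}{\logic{good}}
\newcommand{\msg}{\logic{msg}}
\newcommand{\agg}{\logic{agg}}
\newcommand{\comb}{\logic{comb}}
\newcommand{\SUM}{\logic{SUM}}
\newcommand{\MEAN}{\logic{MEAN}}
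\newcommand{\MAX}{\logic{MAX}}
\DeclareMathOperator{\relu}{relu}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newenvironment{claimproof}
  {\par\noindent\textit{Proof.} }{\hfill$\lrcorner$\par\medskip}

\title{Can the Receiver Do the Targeting?\\
  \large Short Proofs of the Theorems of Grohe and Rosenbluth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a graph neural network (GNN), a message may be computed from the
  state of its sender alone, or from the states of both sender and
  receiver. Grohe and Rosenbluth (LICS'24) showed that the second
  option adds power to a single network, but not to families of
  networks, even families of polynomial size and bounded depth. They
  derived the last statement from a logical theorem: the modal and
  the guarded fragment of first-order logic with counting define the
  same queries.

  We give short, self-contained proofs of these results. For families
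  of GNNs we give a direct simulation that uses no logic. For the
  logical theorem we use a hash function that is just a sum of
  counting terms, so that no arithmetic on long binary numbers is
  needed. The separation follows by counting walks.
\end{abstract}

\section{Introduction}

This paper reproves the two main theorems of Grohe and
Rosenbluth~\cite{GR24}, one on graph neural networks and one on
counting logics. Both ask whether a vertex gains anything if its
neighbours tailor their messages to it. Where the answer is no, we
prove it by the same idea: the senders give themselves short names,
and the receiver sorts what it hears by name and does the tailoring
itself.

\subsection*{Graph Neural Networks}

A message passing GNN~\cite{Gilmer17} keeps a real vector, the state,
at each vertex of an undirected labelled graph. In every round, a
vertex aggregates one message from each neighbour and updates its
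state. In a \emph{1-GNN} the message is a function of the sender's
state. In a \emph{2-GNN} it may depend on the receiver's state too. A
query is expressed \emph{uniformly} by one network that works for all
graphs, and \emph{non-uniformly} by a family with one network for
each number of vertices.

\begin{theorem}[\cite{GR24}]\label{thm:gnn}
  \leavevmode
  \begin{enumerate}
  \item With \SUM-aggregation, 2-GNNs uniformly express a query that
    1-GNNs do not.
  \item If a family of 2-GNNs expresses a query, then so does a family
    of 1-GNNs.
  \item If the family of 2-GNNs has polynomial size and bounded depth,
    then the family of 1-GNNs can be chosen to have both properties.
  \end{enumerate}
\end{theorem}

Assertion (2) is a consequence of the link between GNNs and colour
refinement~\cite{Morris19,Xu19}. The deepest assertion is (3). Its
proof in~\cite{GR24} translates 2-GNNs into guarded logic by Grohe's
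characterisation theorem~\cite{Grohe24}, passes to modal logic by
Theorem~\ref{thm:logic} below, and returns to 1-GNNs by a modal
variant of the characterisation. Grohe and Rosenbluth point out that
they have no direct proof.

We give one in Section~\ref{sec:gnn}. A message has one slot for each
possible name, and the sender writes its state into the slot of its
own name. If vertices with equal names have equal states, then summing
these messages loses nothing. This proves (2) and (3) together. It
also covers families of polynomial size and unbounded depth, a case
left open in~\cite{GR24}.

For (1) we keep the query and the graphs of~\cite{GR24}, but use a
simpler invariant. On unlabelled graphs of large minimum degree,
everything computed by a 1-GNN with \SUM-aggregation is a fixed linear
combination of walk counts.

\subsection*{Logic}

In the guarded fragment $\GFOC$ of first-order logic with counting, a
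vertex $x$ can count its neighbours $x'$ that satisfy a condition
$\psi(x,x')$. In the modal fragment $\MFOC$, the condition must not
mention $x$. Both logics have bounded arithmetic, and in both the
condition may mention numbers.

\begin{theorem}[\cite{GR24}]\label{thm:logic}
  On undirected labelled graphs, $\MFOC$ and $\GFOC$ define the same
  unary queries. This remains true with built-in numerical relations.
\end{theorem}

\begin{example}
  Let $D(v)$ be the set of degrees of the neighbours of $v$. The
  hardest introductory example in~\cite{GR24} selects $v$ if
  $D(v)\subseteq D(w)$ for some neighbour $w$. Suppose that each
  vertex has a number as its name, and that neighbours of $v$ with the
  same name have the same set $D$. Then $v$ is selected if and only if
  there is a name $c$, carried by some neighbour, such that
  \begin{center}
    for every $i\in D(v)$, some neighbour $w$ named $c$ has $i\in D(w)$.
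  \end{center}
  Only the numbers $c$ and $i$ cross the edge, so this condition is
  modal. The supposition is modal as well: it says that for no $c$ and
  $i$ does one neighbour named $c$ have $i$ in its set while another
  does not.
\end{example}

The idea of hashing inside the logic is due to~\cite{GR24}. There, a
set is read as a long binary number and reduced modulo a small prime.
That this is definable is derived from the theorem that division is in
uniform $\logic{TC}^0$~\cite{HAB02}. The proof also uses a normal
form, the prime number theorem, a majority vote over primes, and a
separate argument for small graphs.

We hash a set $S$ to $\sum_{i\in S}\big((a+i)^{-1}\bmod p\big)$
instead. An inverse can be guessed and checked with one
multiplication, so this sum can be written down directly. We also hash
the sender, whereas~\cite{GR24} hashes the receiver, and we let the
receiver test whether $p$ and $a$ work. None of the ingredients just
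listed is then needed. The only results we quote in any of our proofs
are Bertrand's postulate and the bound on the number of roots of a
polynomial.

Several of our tools come from elsewhere. Fingerprinting by sums of
reciprocals is known from cryptography, for instance from Hab\"ock's
lookup argument~\cite{Haboeck22}. The names in Section~\ref{sec:gnn}
are a variant of the randomly hashed colours of Aamand et
al.~\cite{Aamand22}. We remove the randomness by Adleman's
argument~\cite{Adleman78}, which was applied to GNNs
in~\cite{Grohe24}. Slots that hold a count and a sum occur in
invertible Bloom lookup tables~\cite{GM11}, and one-hot messages are
used in~\cite{GR24} for \MEAN- and \MAX-aggregation. Rosenbluth and
Grohe~\cite{RG25} recover a multiset of messages from sums, with
polynomial overhead, in recurrent GNNs, where the number of rounds is
unbounded. Barcel\'o et al.~\cite{Barcelo25} describe networks
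\emph{without} activation functions by walk counts. On complete
bipartite graphs, our combinations of walk counts become the ``nice''
polynomials of~\cite{GR24}, which build on~\cite{RTG23}. For the wider
area, see the survey~\cite{KL26}.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:logic}
proves Theorem~\ref{thm:logic}. Assertions (2) and (3) of
Theorem~\ref{thm:gnn} are proved in Section~\ref{sec:gnn}, and
assertion (1) in Section~\ref{sec:uniform}. These three sections are
independent of each other.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\ldots,n\}$ and $[0,n)=\{0,\ldots,n-1\}$. The number
$\one[A]$ is $1$ if the statement $A$ holds and $0$ otherwise.
Bertrand's postulate says that for every integer $N\ge1$ there is a
prime $p$ with $N<p\le2N$ \cite[Theorem~418]{HW}.

\subsection{Feedforward Neural Networks}

An \emph{FNN} is a composition of layers
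$\vec y\mapsto\sigma(A\vec y+\vec b)$. As in~\cite{GR24}, the
parameters $A,\vec b$ are rational, and $\sigma$ is the identity or
$\relu(y)=\max\{y,0\}$, applied to each coordinate. The \emph{depth}
is the number of layers, and the \emph{size} is the number of bits in
the description. Since $y=\relu(y)-\relu(-y)$, values can be carried
through $\relu$ layers. So FNNs can be run side by side, in size
polynomial in their total size and in depth at most one more than
their largest depth.

\subsection{Graphs, Signals, and Queries}

Graphs are finite, nonempty, undirected and simple. The \emph{order}
of $G$ is its number of vertices, and $N(v)$ is the set of neighbours
of $v$. A \emph{signal} is a map $V(G)\to\Real^k$. An
\emph{$\ell$-labelled graph} has unary relations $P_1,\ldots,P_\ell$,
which we also view as a signal with values in $\{0,1\}^\ell$. A
\emph{(unary) query} $\CQ$ assigns a set $\CQ(G)\subseteq V(G)$ to
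every $\ell$-labelled graph $G$, for a fixed $\ell$, and commutes with
isomorphisms.

\section{First-order Logic with Counting}\label{sec:logic}

\subsection{The Modal and Guarded Fragments}

There are two vertex variables, which we call $x,x'$ in either order,
and infinitely many number variables ranging over $\Nat$. The
\emph{formulas} of $\GFOC$ are the Boolean combinations of equality,
edge and label atoms on vertex variables and of comparisons
$\theta\le\theta'$ between terms. The \emph{terms} are built with $+$
and $\cdot$ from number variables, from the constants $0$, $1$ and
$\ord$ (the order of the graph), and from the counting terms
\begin{gather}
  \#(y_1<\theta_1,\ldots,y_k<\theta_k).\,\psi,\notag\\
  \#(x',y_1<\theta_1,\ldots,y_k<\theta_k).\big(E(x,x')\wedge\psi\big).
  \label{eq:count}
\end{gather}
The value of a counting term is the number of tuples within the bounds
that satisfy its formula. A bound $\theta_j$ may depend on variables
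listed before $y_j$. We call \eqref{eq:count} a \emph{neighbour
count}. The logic $\MFOC$ consists of the expressions (terms and
formulas) in which no neighbour count has $x$ free in $\psi$.
\emph{Built-in relations} are additional atoms $R(y_1,\ldots,y_k)$ for
arbitrary $R\subseteq\Nat^k$. Everything in this section holds with or
without them. A formula whose only free variable is $x$ defines a
query.

Call an expression \emph{plain} if each of its neighbour counts has
the form $\#x'.(E(x,x')\wedge\psi)$, with $x$ not free in $\psi$.
Plain expressions belong to $\MFOC$.

An existential quantifier abbreviates the statement that a count is at
least $1$. Sums are counts too. If the term $\eta$ never exceeds a
term $b$ that does not involve $\vec y$, then, with a fresh variable
$t$,
\[
  \sum_{\vec y<m\,:\,\chi}\eta
  \;=\;\#(\vec y<m,\,t<b).(\chi\wedge t<\eta).
\]
Here $\vec y<m$ means that each entry of $\vec y$ is below $m$. In all
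our sums, $b$ is $\ord$ or the modulus $p$.

\subsection{Proof of Theorem~\ref{thm:logic}}

We need two lemmas. The first is standard (compare~\cite{Grohe24}).

\begin{lemma}\label{lem:bound}
  For every expression $\xi$ there is a term $m\ge1$, a polynomial in
  $\ord$ and the free number variables of $\xi$, that exceeds all
  values taken by number variables and subterms while $\xi$ is
  evaluated.
\end{lemma}

\begin{proof}
  We use induction on $\xi$, with polynomials over $\Nat$. Only
  counting terms need an argument. Bound $y_1,\ldots,y_k$ in turn, by
  substituting the bounds found so far into the polynomial for
  $\theta_j$. Then substitute them into the polynomial for $\psi$. The
  count itself is at most $\ord$ times the product of the bounds for
  the $y_j$. Let $m$ be $1$ plus the sum of all these polynomials.
\end{proof}

Consider the following term in the number variables $p$ and $b$:
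\[
  \inv(p,b)\coloneqq\#(j<p,\,t<p).
  \big(t<j\wedge\exists r<b.\;j\cdot b=r\cdot p+1\big).
\]
For any $p$, at most one $j<p$ satisfies $jb\equiv1\pmod p$, so
$\inv(p,b)\le p$. If $p$ is a prime that does not divide $b$, then
$\inv(p,b)$ is the inverse of $b$ modulo $p$. For a finite set
$S\subseteq\Nat$ let
\[
  h_{p,a}(S)\coloneqq\sum_{i\in S}\inv(p,a+i)\in\Nat.
\]

\begin{lemma}\label{lem:hash}
  Let $S,T$ be distinct subsets of $[0,M)$, and let $p\ge M$ be a
  prime. Then fewer than $2M$ numbers $a\in[0,p)$ satisfy
  $h_{p,a}(S)=h_{p,a}(T)$.
\end{lemma}

\begin{proof}
  Let $e_i\coloneqq\one[i\in S]-\one[i\in T]$, and consider the
  polynomial
  \[
    F(X)\coloneqq\sum_{i<M}e_i\prod_{j<M,\;j\ne i}(X+j)
  \]
  over $\mathbb F_p$. If $e_i\neq0$ then $F(-i)\ne0$. Hence $F$ is
  nonzero and has at most $M-1$ roots. Set aside the $M$ values of $a$
  for which $p$ divides some $a+i$ with $i<M$. For every other $a$,
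  equal hash values give $\sum_ie_i/(a+i)=0$ in $\mathbb F_p$, and so
  $F(a)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logic}]
  We show by induction that every $\GFOC$-expression is equivalent to
  a plain expression with no new free variables. The only case to
  consider is a neighbour count \eqref{eq:count} whose parts
  $\theta_j,\psi$ are already plain. Throughout, we rename bound
  number variables to keep them distinct from each other and from the
  free ones. If $m_0$ is the bound of Lemma~\ref{lem:bound} for
  \eqref{eq:count}, then \eqref{eq:count} equals
  \[
    \sum_{\vec y<m_0}\#x'.\Big(E(x,x')\wedge
    \bigwedge_j y_j<\theta_j\wedge\psi\Big).
  \]
  So it suffices to translate a term
  \[
    \theta(x)=\#x'.\big(E(x,x')\wedge\psi(x,x')\big),
    \qquad\psi\text{ plain}.
  \]
  Its free number variables are parameters that stay fixed, and we
  omit them from the notation.

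  \medskip\noindent\emph{Step 1: what $\psi$ asks about $x'$.}
  We make two changes to $\psi$ that preserve the value of $\theta$.
  First, outside the neighbour counts of $\psi$, replace the edge atoms
  between $x$ and $x'$ by ``true'' and the equalities between $x$ and
  $x'$ by ``false''. Second, note that each outermost neighbour count
  $\tau$ of $\psi$ has exactly one free vertex variable. If that
  variable is $x'$, replace $\tau$ by $\#(t<\ord).\,t<\tau$.

  Now every free occurrence of $x'$ lies in an atom or in one of the
  new formulas $t<\tau$, and $x$ is free in none of these. List them
  as $\chi_0,\ldots,\chi_{q-1}$. We may assume $q\ge1$, by adding the
  conjunct $x'=x'$. Let $\vec z=(z_1,\ldots,z_k)$ be the number
  variables that are free in some $\chi_i$ and are not parameters. Let
  $m$ be the bound of Lemma~\ref{lem:bound} for $\psi$, and let
  $M\coloneqq qm^k$. The terms
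  \[
    \langle i,\vec z\rangle\coloneqq
    i+q\,(z_1+mz_2+\cdots+m^{k-1}z_k)
  \]
  give a bijection from $[0,q)\times[0,m)^k$ to $[0,M)$. In a graph
  $G$, define the \emph{profile} of a vertex $w$ to be
  \[
    S(w)\coloneqq\big\{\langle i,\vec b\rangle\;\big|\;
    i<q,\ \vec b<m,\ G\models\chi_i(w,\vec b)\big\}\subseteq[0,M).
  \]

  \medskip\noindent\emph{Step 2: asking by name.}
  Let $p,a,c$ be fresh number variables, and let
  \[
    \nm(x',p,a)\coloneqq\sum_{i<q}\ \sum_{\vec z<m\,:\,\chi_i}
    \inv\big(p,a+\langle i,\vec z\rangle\big),
  \]
  where the outer sum is written out with $+$. The value of this term
  at $w$ is $h_{p,a}(S(w))\le Mp$, and we call it the name of $w$.
  Write $\Diamond_c\chi$ for
  $\exists x'.\big(E(x,x')\wedge\nm(x',p,a)=c\wedge\chi\big)$. Let
  $\psi^*(x,p,a,c)$ result from $\psi$ by replacing each $\chi_i$ with
  $\Diamond_c\chi_i$, and let
  \begin{align*}
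    \good(x,p,a)&\coloneqq\bigwedge_{i<q}
      \neg\exists(c\le Mp,\,\vec z<m).
      \big(\Diamond_c\chi_i\wedge\Diamond_c\neg\chi_i\big),\\
    \theta^*(x,p,a)&\coloneqq\sum_{c\le Mp\,:\,\psi^*}
      \#x'.\big(E(x,x')\wedge\nm(x',p,a)=c\big).
  \end{align*}
  These expressions are plain, because $x$ is free neither in $\nm$
  nor in the $\chi_i$. The formula $\good$ says that neighbours of $x$
  with equal names have equal profiles. Let $v$ be a vertex of a graph
  of order $n$.

  \begin{claim}
    For all $p,a\in\Nat$, if $\good(v,p,a)$ holds, then
    $\theta^*(v,p,a)=\theta(v)$.
  \end{claim}
  \begin{claimproof}
    Let $w\in N(v)$ have the name $c$. All neighbours named $c$ have
    the profile of $w$. So for $\vec z<m$, the formula
    $\Diamond_c\chi_i$ holds at $v$ if and only if $\chi_i$ holds at
    $w$. No other values of $\vec z$ occur while $\psi(v,w)$ is
    evaluated. Hence $\psi^*(v,p,a,c)$ holds if and only if
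    $\psi(v,w)$ does. Thus $\theta^*$ counts the same neighbours as
    $\theta$, grouped by name.
  \end{claimproof}

  \begin{claim}
    There are $p,a\le2Mn^2$ such that $\good(v,p,a)$ holds.
  \end{claim}
  \begin{claimproof}
    Take a prime $p$ with $Mn^2<p\le2Mn^2$. There are at most $n$
    profiles. By Lemma~\ref{lem:hash}, at most $\binom n2\cdot2M<p$
    values $a\in[0,p)$ give the same name to two distinct profiles.
    Take any other $a\in[0,p)$.
  \end{claimproof}

  Since $\theta\le\ord$, the two claims show that $\theta$ is
  equivalent to the plain term
  \[
    \#(s<\ord).\,\exists\big(p\le2M\ord^2,\;a\le2M\ord^2\big).
    \big(\good(x,p,a)\wedge s<\theta^*(x,p,a)\big).\qedhere
  \]
\end{proof}

\section{Graph Neural Networks}\label{sec:gnn}
\setcounter{claim}{0}

A \emph{2-GNN} is a sequence of layers $(\msg_t,\agg_t,\comb_t)$ for
$t\in[L]$. The functions $\msg_t$ and $\comb_t$ are given by FNNs. Each
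$\agg_t$ is the coordinatewise \SUM, \MEAN\ or \MAX, with value
$\vec0$ on the empty multiset. Starting from the label signal $f_0$,
the network computes the states
\[
  f_t(v)\coloneqq\comb_t\Big(f_{t-1}(v),\;\agg_t
  \big\{\!\!\big\{\msg_t\big(f_{t-1}(v),f_{t-1}(w)\big)
  \;\big|\;w\in N(v)\big\}\!\!\big\}\Big).
\]
In a \emph{1-GNN}, the only argument of $\msg_t$ is $f_{t-1}(w)$. The
\emph{size} of a GNN is the number of bits in its description, and its
\emph{depth} is the total depth of its FNNs.

A GNN \emph{expresses} a query $\CQ$ on $G$ if $f_L(v)\ge3/4$ for all
$v\in\CQ(G)$ and $f_L(v)\le1/4$ for all other $v$. It expresses $\CQ$
\emph{uniformly} if it does so on all graphs. A family
$(\FN_n)_{n\ge1}$ expresses $\CQ$ if each $\FN_n$ does so on the
graphs of order $n$. The family has \emph{polynomial size} if $\FN_n$
has size polynomial in $n$, and \emph{bounded depth} if $\FN_n$ has
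depth $O(1)$.

\subsection{A Direct Simulation}

Applying the next theorem to each member of a family proves
Theorem~\ref{thm:gnn}(2) and (3). It also shows that polynomial size
is preserved when the depth is unbounded.

\begin{theorem}\label{thm:sim}
  Fix $\ell$. Suppose that a 2-GNN $\FN$ of size $s$ and depth $d$
  expresses a query $\CQ$ on the $\ell$-labelled graphs of order $n$.
  Then so does a 1-GNN with \SUM-aggregation, of size polynomial in
  $n+s$ and of depth $O(d)$.
\end{theorem}

We use one fact about FNNs: they can multiply a bounded real number by
any function of a small integer.

\begin{lemma}\label{lem:mult}
  Let $B,C$ be positive integers, and let
  $g\colon\{0,\ldots,C\}\to\mathbb Q$. There is an FNN of constant
  depth that maps $(k,y)$ to $g(k)\cdot y$ whenever
  $k\in\{0,\ldots,C\}$ and $|y|\le B$. Its size is polynomial in $C$,
  $\log B$ and the bit length of the values of $g$.
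\end{lemma}

\begin{proof}
  Using $|z|=\relu(z)+\relu(-z)$, compute
  \[
    \sum_{j=0}^Cg(j)\Big(\relu\big(y-B|k-j|\big)
      -\relu\big(-y-B|k-j|\big)\Big).
  \]
  The large bracket is $y$ for $j=k$ and $0$ for $j\ne k$.
\end{proof}

We apply the lemma with $g(k)$ equal to $\one[k=j]$, $\one[k>0]$, $k$
or $1/k$. In this section, division by $0$ gives $0$.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
  All graphs in the proof have order $n$, and $f_0,\ldots,f_L$ are the
  signals computed by $\FN$. Note that $L\le s$ and $L\le d$.

  There are positive integers $B_0,D$, of bit length polynomial in
  $n+s$, such that all coordinates of the states and messages of $\FN$
  are multiples of $1/D$ of absolute value at most $B_0$. To find them,
  start with $B_0=D=1$ and go through the network. At an FNN layer,
  multiply $B_0$ by the least integer above the sum of the absolute
  values of the parameters, and multiply $D$ by the product of their
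  denominators. At an aggregation, multiply $B_0$ by $n$ and $D$ by
  $n!$. The same argument covers the vectors
  $\msg_t(f_{t-1}(v),\vec0)$.

  \medskip\noindent\emph{Step 1: names.}
  Let $K\coloneqq32Ln^2$ and $C\coloneqq2^\ell+LnK$. A \emph{table}
  $r$ consists of numbers $r_{t,j}\in[0,K)$ for $t\in[L]$ and
  $j\in[0,C)$. It gives each vertex $v$ names $c_0(v),\ldots,c_L(v)$.
  The name $c_0(v)$ is $f_0(v)$ read as a binary number, and
  \begin{equation}\label{eq:names}
    c_t(v)\coloneqq c_{t-1}(v)+\sum_{j<C}r_{t,j}\,k_{t,j}(v),
    \qquad
    k_{t,j}(v)\coloneqq\big|\{w\in N(v)\mid c_{t-1}(w)=j\}\big|.
  \end{equation}
  By induction, $c_t(v)<2^\ell+tnK\le C$. Call $r$ \emph{good for $G$}
  if $c_t(u)=c_t(v)$ implies $f_t(u)=f_t(v)$, for all $t\le L$ and
  $u,v\in V(G)$. Otherwise call it \emph{bad for $G$}.

  \begin{claim}\label{cl:good}
    For each $G$, a uniformly random table is bad with probability at
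    most $1/32$.
  \end{claim}
  \begin{claimproof}
    Call $(t,u,v)$ a collision if $c_t(u)=c_t(v)$ although
    $k_{t,j}(u)\ne k_{t,j}(v)$ for some $j$. The entries of $r$ for the
    rounds before $t$ determine $c_{t-1}$ and all $k_{t,j}$. Fix them,
    and suppose that the counts of $u$ and $v$ differ at $j$. Whatever
    the other entries for round $t$ are, at most one value of $r_{t,j}$
    gives $c_t(u)=c_t(v)$. So a collision exists with probability at
    most $Ln^2/K=1/32$.

    Suppose that there is none. We check that $r$ is good by induction
    on $t$, the case $t=0$ being clear. If $c_t(u)=c_t(v)$, then $u$
    and $v$ have the same counts $k_{t,j}$, and hence
    $c_{t-1}(u)=c_{t-1}(v)$ by \eqref{eq:names}. By induction, they
    enter round $t$ with the same state and the same multiset of
    neighbouring states. Thus $f_t(u)=f_t(v)$.
  \end{claimproof}

  \noindent\emph{Step 2: sorting by name.}

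  \begin{claim}
    For each table $r$ there is a 1-GNN $\FN_r$ with \SUM-aggregation,
    of size polynomial in $n+s$ and depth $O(d)$, that computes $f_L$
    on every graph for which $r$ is good.
  \end{claim}
  \begin{claimproof}
    The network maintains the state $(c_t(v),f_t(v))$ and drops the name
    at the end. An initial layer computes $(c_0(v),f_0(v))$, which is
    linear in $f_0(v)$. In round $t$, a vertex in state $(c,\vec f)$
    sends the message
    \[
      \big(\one[c=j],\ \one[c=j]\cdot\vec f\big)_{j<C}.
    \]
    Slot $j$ of the sum received by $v$ is a pair $(k_j,\vec z_j)$. Here
    $k_j=k_{t,j}(v)$, and $\vec z_j$ is the sum of the states
    $f_{t-1}(w)$ of the neighbours $w$ named $j$. As $r$ is good, each
    of these states equals $\vec z_j/k_j$. The combination function
    computes, for all $j$ side by side,
    \[
      \vec y_j\coloneqq\msg_t\big(f_{t-1}(v),\ \vec z_j/k_j\big).
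    \]
    The multiset of messages that $v$ receives in $\FN$ consists of
    $k_j$ copies of $\vec y_j$ for each $j$. Fix a coordinate, and let
    $y_j$ be this coordinate of $\vec y_j$. The \SUM, \MEAN\ and \MAX\
    of the multiset in this coordinate are, respectively,
    \[
      \sum_jk_jy_j,\qquad
      \frac{\sum_jk_jy_j}{\sum_jk_j},\qquad
      \frac{\sum_jb_jy_j}{\sum_jb_j},
    \]
    where
    \[
      b_j\coloneqq\relu\Big(\one[k_j>0]
        -D\sum_{i<C}\one[k_i>0]\cdot\relu(y_i-y_j)\Big).
    \]
    Indeed, distinct values $y_i,y_j$ differ by at least $1/D$. So
    $b_j=1$ if slot $j$ is nonempty and $y_j$ is maximal among the
    nonempty slots, and $b_j=0$ otherwise. At an isolated vertex all
    three expressions are $0$, as required. Applying $\comb_t$ now gives
    $f_t(v)$, and the linear formula \eqref{eq:names} gives $c_t(v)$.

    Every indicator, product and quotient above is an instance of
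    Lemma~\ref{lem:mult} with $B\coloneqq2nB_0$. Its integer argument
    is a name or is at most $n\le C$, and its real argument has absolute
    value at most $B$. So round $t$ uses $C$ parallel copies of
    $\msg_t$, one copy of $\comb_t$, and constantly many further FNN
    layers of polynomial size.
  \end{claimproof}

  \noindent\emph{Step 3: one network for all graphs.}
  Let $R\coloneqq n^2+\ell n+1$, and choose $4R$ tables independently
  and uniformly at random. By Claim~\ref{cl:good}, the probability that
  at least $R$ of them are bad for a given graph is at most
  $\binom{4R}{R}32^{-R}\le2^{-R}$. Up to isomorphism there are fewer
  than $2^R$ graphs of order $n$ with $\ell$ labels. So we can fix $4R$
  tables such that, for every graph, fewer than $R$ of them are bad.

  Run the corresponding networks $\FN_r$ side by side. Apply
  \[
    y\mapsto\relu(2y-\tfrac12)-\relu(2y-\tfrac32)
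  \]
  to each of their outputs, and return the average of the $4R$ results.
  The displayed function always lies between $0$ and $1$. It is $0$ for
  $y\le1/4$ and $1$ for $y\ge3/4$. Hence the average is at least $3/4$
  on $\CQ(G)$ and at most $1/4$ elsewhere.
\end{proof}

\section{Uniform Separation}\label{sec:uniform}

In this section graphs are unlabelled. Following~\cite{GR24}, let
$\CQ_1(G)$ be the set of vertices $v$ such that $\deg(w)>\deg(v)$ for
some $w\in N(v)$. The next theorem gives Theorem~\ref{thm:gnn}(1).

\begin{theorem}[\cite{GR24}]\label{thm:sep}
  Among GNNs with \SUM-aggregation, some 2-GNN expresses $\CQ_1$
  uniformly, and no 1-GNN does.
\end{theorem}

Let $W_i(v)$ be the number of walks of length $i$ that start at $v$, so
that $W_0(v)=1$. Suppose that all degrees are at least $\delta\ge1$.
Looking at the first and at the last step of a walk, respectively,
gives
\begin{equation}\label{eq:walks}
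  W_{i+1}(v)=\sum_{w\in N(v)}W_i(w)
  \qquad\text{and}\qquad
  W_{i+1}(v)\ge\delta\,W_i(v).
\end{equation}
Call a real function $f(G,v)$ \emph{walk-linear} if there are constants
$a_0,\ldots,a_k$ such that $f(G,v)=\sum_ia_iW_i(v)$ at all vertices of
all graphs of sufficiently large minimum degree.

\begin{lemma}\label{lem:sign}
  A walk-linear function has one and the same sign ($-1$, $0$ or $1$)
  at all vertices of all graphs of sufficiently large minimum degree.
\end{lemma}

\begin{proof}
  This is clear if all $a_i$ vanish, so assume that $a_k\ne0$. By
  \eqref{eq:walks},
  \[
    \Big|\sum_{i<k}a_iW_i(v)\Big|\le\frac{W_k(v)}{\delta}\sum_{i<k}|a_i|.
  \]
  For large $\delta$ this is less than $|a_k|W_k(v)$, and the sign is
  that of $a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
  A 2-GNN obtains the degrees by summing the message $1$. Its second
  layer outputs $\sum_{w\in N(v)}\relu(\deg(w)-\deg(v))$, which is at
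  least $1$ on $\CQ_1(G)$ and $0$ elsewhere.

  The output of a 1-GNN with \SUM-aggregation is built from constants by
  finitely many linear combinations, sums over neighbours, and
  applications of $\relu$. Constants are walk-linear, and all three
  operations preserve this property. For linear combinations this is
  clear, and for sums over neighbours it follows from \eqref{eq:walks}.
  For $\relu$ it follows from Lemma~\ref{lem:sign}: at large minimum
  degree, $\relu(f)$ is either always $f$ or always $0$.

  So $f_L-\frac12$ is walk-linear. By Lemma~\ref{lem:sign}, for large
  $\delta$ it has the same sign at all vertices of the complete
  bipartite graph $K_{\delta,\delta+1}$. But $\CQ_1$ selects one side of
  this graph and not the other.
\end{proof}

\section{Conclusions}

A receiver can do without targeted messages once its neighbours can be
sorted by polynomially many names. Number variables provide room for
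such names in the logic, and polynomial width provides it in a family
of GNNs. A single 1-GNN has fixed width, and with \SUM-aggregation it
becomes linear on unlabelled graphs of large minimum degree.

We have not tried to optimise the polynomial in Theorem~\ref{thm:sim},
and we do not know how much larger than a 2-GNN a simulating 1-GNN must
be. Our arguments also do not answer the question from~\cite{GR24}
whether the uniform separation survives when 1-GNNs may combine \SUM\
with \MEAN\ or \MAX, since these aggregations do not preserve
walk-linearity.

\end{document}
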